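\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\Clk}{\mathsf{Clk}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Cur}{\mathsf{Cur}}
\newcommand{\Nxt}{\mathsf{Nxt}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Ideal-CSMA Throughput Under NSTR Multi-Link Operation Is PSPACE-Complete, Even in a Corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel allocation for WiFi 7 Multi-Link Operation (MLO) relies on a product-form throughput formula, which holds for Simultaneous Transmit and Receive (STR) stations. Its extension to Non-STR (NSTR) stations and hybrid networks has remained open. We show that no tractable extension exists in the worst case, unless standard complexity classes collapse. We use the saturated ideal CSMA model with exponential timers, in which an NSTR station seizes all of its free links at once. All stations share one sensing range and one fixed access intensity. They lie in a corridor whose width and density are bounded by a large constant. With STR stations, such a network can be evaluated in linearly many operations and mixes in polynomial time. With legacy and dual-link NSTR stations, it is PSPACE-complete to decide whether a given station is nearly starved or obtains nearly its throughput in isolation. The network throughput is PSPACE-hard to approximate within some constant factor. Unconditionally, some corridors with $n$ stations need time $\exp(n^{\Omega(1)})$ to reach stationarity, and some infinite corridors have two stationary regimes. The proofs turn a small irreversibility of the NSTR rule into a computer that repairs itself and runs on carrier sensing alone.
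\end{abstract}

\section{Introduction}
The IEEE 802.11be standard, or WiFi 7, lets one station contend on several bands through Multi-Link Operation (MLO). A Simultaneous Transmit and Receive (STR) station runs its links independently. A Non-STR (NSTR) station cannot sense one link while it transmits on another, so it must align its transmissions. Both kinds share the air with legacy single-link stations.

A channel allocation method must either compute or measure the throughput of a candidate allocation. For STR stations, both tasks rest on the ideal Carrier Sense Multiple Access (CSMA) model, whose stationary law has a product form \cite{boorstyn,jiang,liew}. Lian, Tong, Zhang, and Fu \cite{lian} treat each allocation as a bandit arm and take its reward from this law. They then search the arms with a tree algorithm initialized by a large language model. Their first open problem is to extend the approach to NSTR and hybrid networks.

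One might expect NSTR to require only a more complicated formula, or a somewhat longer measurement. A corridor of bounded width and density is the natural test of this expectation, because STR networks are easy there in both respects. This paper shows that the expectation fails. The following results hold in the ideal model of Section~\ref{SecSM}, for every fixed rational access intensity $\rho>0$, including the value $\rho=1$ used in \cite{lian}. The bound on width and density is a large constant, independent of the number $n$ of stations.
\begin{itemize}
\item We determine the complexity of throughput evaluation. In corridors of legacy and dual-link NSTR stations, distinguishing a nearly starved station from a nearly undisturbed one is PSPACE-complete. The network throughput has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem~\ref{ThmHard}).
\item We prove an unconditional barrier to measurement. Some such corridors remember their initial condition for time $\exp(n^{\Omega(1)})$. Some infinite ones have two stationary laws, which is a phase transition in one dimension (Theorem~\ref{ThmPhase}).
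\item We derive consequences for modeling and learning. No efficiently computable state weights describe these networks even approximately, unless the polynomial hierarchy collapses. Choosing between two bands for one station is PSPACE-hard to approximate within any fixed factor (Corollary~\ref{Cor}).
\end{itemize}

Section~\ref{SecRW} discusses earlier work. Sections~\ref{SecSM} and~\ref{SecPF} give the model and the problems. Sections~\ref{SecPC} and~\ref{SecSR} describe the two halves of the construction. Section~\ref{SecTA} states the theorems, and Section~\ref{SecCon} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{SecRW}
The product form for CSMA goes back to Boorstyn \emph{et al.} \cite{boorstyn}. Durvy \emph{et al.} \cite{durvy} found that starvation through a phase transition occurs in two-dimensional networks but not on a line. Recent models treat general sensing and interference topologies \cite{sun} and MLO in the STR mode \cite{liu}. The closest networking result is due to Faridi, Bellalta, and Checco \cite{faridi}. They observed that dynamic channel bonding, which also seizes free channels opportunistically, destroys reversibility, and they evaluated it by enumerating the states. Irreversibility alone does not preclude an efficient analysis, and we know of no earlier result that does so for NSTR.

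On the complexity side, optimizing the throughput of static 802.11 networks is NP-hard \cite{cheung}. So is approximating the mean number of active links under the product form on general graphs \cite{galanis}. However, product-form marginals can be approximated with an NP oracle \cite{stockmeyer}, and they are easy in corridors. PSPACE-hardness and circuit constructions are known for interdomain routing \cite{fabrikant,chiesa}. Reachability among independent sets is PSPACE-complete \cite{hearn}, even at bounded bandwidth \cite{wrochna}. Those constructions are noiseless. In CSMA with fixed parameters, every local gadget fails at a constant rate.

Reliable behavior under constant noise in one dimension was achieved by Tsirelson \cite{tsirelson}, with rules that vary in space and time. G\'acs \cite{gacs} achieved it with a homogeneous rule in continuous time. These results allow the designer to choose the transition rule. Here the protocol is given, and only the positions and link sets can be chosen.

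Our construction borrows several ideas. The wires and latches adapt constraint logic \cite{hearn}, and their placement uses the offset technique of \cite{marx}. Repeating a weak irreversible test to obtain a strong one is the principle of kinetic proofreading \cite{hopfield}. The hierarchy of simulations follows \cite{tsirelson,gacs}, and its handshake follows \cite{dijkstra,dolev}. We prove the version of the hierarchy that we need in full, since its output must be visible in the stationary law of a finite system.

\section{System Model}\label{SecSM}
\subsection{Carrier-Sensing Graph}
There are $n$ saturated stations in the plane and one channel per band. Two stations \emph{conflict} if their distance is at most the sensing range, which we normalize to $200$. A \emph{$w$-corridor} is a network whose stations lie at integer points of $\mathbb{Z}\times[0,w]$, with at most $w$ stations at each abscissa. Stations may be co-located.

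\subsection{Multi-Link Operation}
Station $v$ has a nonempty link set $L(v)\subseteq\{1,2,3\}$. A link of $v$ is \emph{free} if no conflicting station transmits on that band. Transmission times are exponential with mean $1$. Back-off times are exponential with rate $\rho$, the common access intensity.

An STR station runs an independent back-off and transmission cycle on each link, and counts down only while that link is free. An NSTR station, when idle, runs a back-off on each free link. When the first one expires, it starts on \emph{all} of its free links, and later ends on all of them together. It runs no back-off while transmitting. The two rules agree for a single link.

We call a network \emph{hybrid} if each station is either a \emph{legacy} station with $L(v)=\{1\}$ or an NSTR station with $L(v)=\{1,2\}$.

\subsection{Throughput Calculation}
A finite network is a Markov chain in which every state leads to the idle state, so its stationary law is unique. All links have unit transmit rate. The throughput $\T(v)$ is the stationary mean number of links on which $v$ transmits, and the network throughput is $\sum_v\T(v)$. An isolated legacy station has throughput
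\begin{equation}
\T_0=\rho/(1+\rho).
\end{equation}
Under STR the bands are independent, and on each band a feasible set $F$ of transmitters has probability proportional to $\rho^{|F|}$. This gives the following standard baseline.

\begin{proposition}\label{PropSTR}
\textit{Fix $\rho$ and $w$. In a $w$-corridor of STR stations, all throughputs can be computed with $O(n)$ arithmetic operations from the list of stations ordered by abscissa. The mixing time is $O(n^2)$.}
\end{proposition}
\begin{IEEEproof}
Conflicting stations are at most $201w$ apart in this order, so transfer matrices of bounded size give all marginals. For mixing, route $F$ to $F'$ by sweeping an empty gap of $201w$ stations from left to right, with $F'$ on its left and $F$ on its right. The current state, the complementary state, and $O(1)$ erased bits determine $(F,F')$. These paths have congestion $O(1)$ and length $O(n)$. Hence the relaxation time is $O(n)$ \cite{sinclair}, and every state has probability $e^{-O(n)}$.
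\end{IEEEproof}

\section{Problem Formulation}\label{SecPF}
An extension of \cite{lian} to hybrid networks faces three problems.
\begin{enumerate}
\item \textbf{Evaluation:} approximate $\T(v)$, or the network throughput, for a fully known network.
\item \textbf{Measurement:} bound the time for which the network must run before its behavior reflects the stationary law.
\item \textbf{Band selection:} given all other link sets, assign one single-link station to band 1 or band 3 so as to maximize its throughput. This is an allocation problem with two arms.
\end{enumerate}

Our approach has two steps. Large clusters of legacy stations behave like mechanical parts that block one another. They can store bits and test conditions, but reversibility gives their motion no direction. We first use NSTR stations to supply that direction, and obtain a line of finite automata with a small constant fault rate. We then make this line simulate more and more reliable lines, until the fault rate is exponentially small.

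\section{The Programmable Corridor}\label{SecPC}
\subsection{Arrays}
An \emph{array} over $\Sigma=\{0,1\}^m$ consists of cells $1,\ldots,N$ with rules $f_i:\Sigma^3\to\Sigma$. A missing neighbor is read as $0^m$. The first bit of a cell's state $x_i$ is its \emph{flag}. In a \emph{run}, each cell changes state only at its \emph{ticks}. A tick of cell $i$ at time $t$ is \emph{correct} if the new state is
\begin{equation}
f_i\big(x_{i-1}(t'),\,x_i(t^-),\,x_{i+1}(t'')\big)
\end{equation}
for some $t',t''$ between the previous tick of $i$ and $t$.

Time is cut into \emph{windows} of equal length, and box $(i,j)$ is cell $i$ during window $j$. A \emph{$V$-run} is a random run together with a random set of \emph{bad} boxes, subject to two conditions. Every box that is not bad contains between $1$ and $V$ ticks, all correct. For every finite set $S$ of boxes,
\begin{equation}\label{EqNoise}
\mathbb{P}(\text{all boxes of $S$ are bad})\le\exp(-|S|V^{1/c}),
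\end{equation}
where $c\ge4$ is the absolute constant of Lemma~\ref{LemAmp}.

\subsection{Sites and Marks}
\emph{Sites} are points of the grid $(230\mathbb{Z})^2$, and \emph{ports} are the grid edges. A site has several \emph{values}, each with a positive rational weight. A value of weight $\omega$ is a cluster of $M\omega$ legacy stations at one offset in $\{0,\pm20\}^2$, where $M$ is large. A value \emph{claims} the port in the direction of each nonzero coordinate of its offset.

Two values conflict exactly when they belong to one site or claim one port. Indeed, values claiming one port are at distance at most $(190^2+40^2)^{1/2}<200$, and other values of distinct sites are at distance at least $210$. Every site in use, other than those holding a single station, has a \emph{null} value at offset $(0,0)$, of tiny weight $\zeta$.

We generate the network from independent Poisson \emph{marks}. A site \emph{rings} at rate $1$. A ring ends the site's transmission and carries an ordering of its values, drawn without replacement with probabilities proportional to the weights. A silent site restarts at rate $\rho$ times its number of unblocked stations, using the first unblocked value of its latest ordering. A single station has stop marks at rate $1$, and start marks at rate $\rho$ per link. This reproduces the model, up to the identity of a station within its cluster.

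No other site blocks the null value. So restarts can be generated in such a way that each point of a state-independent Poisson process of rate $\rho M\zeta^2$ forces one. A \emph{glitch} occurs if an ordering does not put null last. It also occurs if two successive marks on a site and its neighbors are not separated by a forcing point of that site. Without glitches, \emph{a ring simply moves the site to the first unblocked value of its ordering}. The current value is always unblocked, so no site then enters null. The glitch rate tends to zero as $\zeta\to0$ and then $M\to\infty$.

\subsection{Trees, Loops, and Isolators}
\textbf{Trees.} A tree site has a \emph{rest} value of weight $1$, which claims its output ports. It also has an \emph{excited} value of small weight, which claims its input ports. A wire has one input and one output, a fork has two perpendicular outputs, and a join has two perpendicular inputs. In the absence of null values, an output is released only when everything upstream of it is excited.

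Two wires cross at a site with nine values. These are the products of the three values of a horizontal and a vertical wire site, and the weights multiply. Each ring carries independent orderings for the two wires. A crossing therefore acts as two wire sites that ring together.

\textbf{Loops.} A loop is a rectangle of sites. Each site has two \emph{main} values of weight $1$, which claim the clockwise and the counterclockwise port of the rectangle. The loop is \emph{proper} if all its sites have main values. They then have a common orientation, and no site can switch to the other one. The loop's \emph{bit} is its most recent proper orientation.

A \emph{tap} for the literal ``bit $=\beta$'' is an outward port that is also claimed by the adjacent main value of orientation $1-\beta$. A proper loop releases it exactly when the literal holds. A \emph{door} is a loop site without a tap that has an extra value, \emph{open}, claiming only its outward port, the \emph{key}. Opening a door frees a loop port. The other sites can then reverse one after another, provided that no tap is claimed from outside, and the door can close with the bit flipped.

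\textbf{Isolators.} This is the only gadget with an NSTR station. It uses a site $X$ at $(0,0)$, a site $Y$ at $(230,0)$, and an NSTR station $D$ at $(0,210)$. The site south of $Y$ is unused. Table~\ref{TabIso} lists the non-null values, two of which have nonstandard offsets.

\begin{table}[t]
\centering
\caption{The Isolator}
\label{TabIso}
\begin{tabular}{ccccl}
\hline
Site & Value & Position & Weight & Conflicts outside the site\\
\hline
$X$ & $a$ & $(11,-8)$ & $1$ & $y_1$\\
$X$ & $b$ & $(11,20)$ & $1$ & $y_0$, $D$\\
$X$ & $u_1$ & $(-20,20)$ & $\xi$ & input 1 (west port), $D$\\
$X$ & $u_2$ & $(0,-20)$ & $\xi$ & input 2 (south port)\\
$Y$ & $y_0$ & $(210,20)$ & $1$ & $b$, output (north port)\\
$Y$ & $y_1$ & $(210,-20)$ & $\theta$ & $a$\\
\hline
\end{tabular}
\end{table}

The close cases follow from $199^2+12^2<200^2<199^2+28^2$, and from the fact that $a$ is at distance at least $202$ from the values of the southern site. No two stations $D$ conflict, so band 2 is always free for them.

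The isolator has two stable states, $0=(a,y_0)$ and $1=(b,y_1)$, and it releases its output in state $1$. It can switch through $u_1$ or through $u_2$. Under a product form, both routes would give the same odds for state $1$. Under NSTR, route 2 multiplies these odds by a factor that tends, for small weights, to
\begin{equation}\label{EqLambda}
\lambda=\frac{3(1+\rho)^2}{3(1+\rho)^2-\rho^2}>1.
\end{equation}
For $\rho=1$ this is $12/11$. The cause is that $D$ may be busy on band 2 when band 1 becomes free.

\subsection{Wiring a Cell}
A cell has $m$ loops that hold a symbol $y$, and one \emph{marker} loop for each symbol of $\Sigma$. Its state is the smallest marked symbol, or $y$ if none is marked. Each joint setting $s$ of the bits of cell $i$ and its neighbors prescribes one bit of cell $i$ to flip:
\begin{itemize}
\item If nothing is marked, mark the result of $f_i$. This is a tick.
\item If several symbols are marked, unmark the largest.
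\item If only $z$ is marked, flip the first bit of $y$ that differs from $z$, or unmark $z$ if $y=z$.
\end{itemize}
Only the first kind of flip changes the state. Any $2^m+m+1$ successive prescribed flips include a tick. An unprescribed change of state also counts as a tick.

For each $s$, put one door on the loop that $s$ prescribes. For each literal of $s$, take $k$ new isolators. Feed their inputs 2 by a fan-out tree from a new tap of that literal, and their inputs 1 by a fan-out tree from a new tap of its negation. Connect the outputs of all these isolators to the door's key by a join tree. Excited values have weight $\theta'$ in fan-out trees and $\theta$ in join trees. These trees and isolators form the door's \emph{component}. Finally, add a single legacy station $v_i$, the \emph{probe}, which claims a new tap of the literal ``the first bit of $y$ is $1$''.

The sizes of the loops depend only on $\Sigma$. Wires may cross, so each cell fits in a rectangle whose size depends only on $\Sigma$ and $k$, with wires to adjacent rectangles only. There are finitely many layouts.

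The \emph{frozen dynamics} of a component is its glitch-free evolution with the loops held proper in some setting $s'$. It has a unique stationary law, by sequence (R2) of Appendix~\ref{AppReal}. Let $\pi_e(s')$ be the stationary probability that the key of door $e$ is released. Write $\pi_e$ for its value at the door's own setting $s$.

\begin{lemma}\label{LemIso}
\textit{Fix $\rho,\Sigma,k$, and $\delta>0$. There are weights $\theta,\theta',\xi$ such that all $\pi_e$ are positive and the following hold in every stationary frozen dynamics.}
\begin{enumerate}
\item[(a)] \textit{$\pi_e(s')\le2\lambda^{-k}\pi_e$ for $s'\ne s$.}
\item[(b)] \textit{A given tap is claimed by its tree with probability at most $\delta\min_e\pi_e$.}
\item[(c)] \textit{With probability at least $1-\delta$, a given site $X$ has had value $a$ since the last stop mark of its station $D$.}
\end{enumerate}
\end{lemma}
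\begin{IEEEproof}
See Appendix~\ref{AppIso}.
\end{IEEEproof}

\begin{lemma}\label{LemReal}
\textit{Fix $\rho,\Sigma$, and $\eta>0$. For every sufficiently large $V$ there is a $w$ with the following property. Any array with $N$ cells can be converted in polynomial time into a hybrid $w$-corridor with $O(N)$ stations such that:}
\begin{enumerate}
\item[(a)] \textit{The stationary network determines a $V$-run of the array.}
\item[(b)] \textit{For each $i$ and $t$ there are events $\mathcal{E}$ and $\mathcal{A}$, with $\mathbb{P}(\mathcal{E})\le\eta$ and $|\mathbb{P}(\mathcal{A})-\T_0|\le\eta$, as follows. Suppose that $\mathcal{E}$ fails, and that cell $i$ has flag $\beta$ and no bad box throughout the window of $t$ and the previous one. Then $v_i$ transmits at $t$ exactly when $\beta=1$ and $\mathcal{A}$ occurs.}
\item[(c)] \textit{The total throughput of the stations other than probes is within $\eta N$ of an explicit number.}
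\end{enumerate}
\textit{The run depends only on the past of the network. The badness of a box, and the events in (b), depend only on marks at most two windows away.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppReal}.
\end{IEEEproof}

\section{The Self-Repairing Array}\label{SecSR}
In this section $V$ is a large power of two, and time is measured in windows. A cell's state is divided into tracks, each of which is updated at every tick. An interval is \emph{clean} if the cells under discussion have no bad box in it.

\subsection{Chains, Timers, and Controllers}
\textbf{Chains.} A chain is a track on $q$ consecutive cells. On each edge, the left cell holds $x\in\mathbb{Z}_4$ and the right cell holds $y\in\mathbb{Z}_4$. The left cell has the turn if $x=y$, and the right cell has it otherwise. A cell \emph{moves} at a tick if it reads that it has the turn on all its edges. It then updates its data, increments its $x$, and sets its $y$ to the $x$ that it read.

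In a clean interval, a chain recovers from any state. To see this, consider one edge. Exclude three residues: the initial $y$ and the two values read at the first ticks. After at most three moves, $x$ takes a residue $z$ that is not excluded. The left cell now waits until the right cell copies $z$. From then on the two cells alternate, because every read is later than the reader's previous tick. Each move then reads the data of the other cell's latest move.

It follows that the move counts of adjacent cells differ by $O(1)$ on every subinterval. If no cell moves for two full windows, all reads are current. On a path, some cell has all its turns, so this cannot happen. Thus every cell moves once in every $O(q^2)$ windows, and after $O(q^2)$ windows all edges alternate. Each message written to a neighbor is then read exactly once.

\textbf{Timers.} A timer of order $\ell$ is a chain of $\ell+1$ cells. At each move, its first cell sends ``one'' if its \emph{request} bit is on, and ``clear'' otherwise. The other cells form a binary counter that passes on carries and clear messages. A carry out of the last cell flips a \emph{stored bit}.

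We say that the timer has \emph{delay} $\Delta$ if $2^\ell=2V\Delta$. Making $2^\ell$ moves takes more than $\Delta$ windows, and a message crosses the timer in $O(\ell^3)$ windows. For $\ell=O(\log V)$ and $\Delta\ge V$, the following therefore hold in a clean interval, after its first $2\Delta$ windows.
\begin{enumerate}
\item[(T1)] If the bit flips at $t$, it has no other flip in $[t-\Delta,t)$. Moreover, the request is not off throughout any interval of length $V$ in $[t-\Delta,t-V]$.
\item[(T2)] A request that stays on for $V^2\Delta$ windows causes a flip.
\end{enumerate}

\textbf{Controllers.} A controller is a chain that repeatedly runs a Turing machine. A binary counter on the same chain sends a reset message leftward from the last cell once every $2^\ell$ moves. The message deletes any head that it meets. It initializes each tape square with a hard-wired symbol and the cell's stored bit, and it starts a new head at the left end. The head is passed as a message, and alternation prevents it from crossing a reset. The machine computes, writes its outputs in a final sweep, and halts. Resets do not erase the outputs.

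We choose $2^\ell$ large enough that at least $V^3$ moves remain after the machine halts. A \emph{round} consists of the reset, the computation, and the next $V$ windows. It is \emph{sound} if it is executed as described, so that its outputs stay fixed for those $V$ windows. In a clean interval, all rounds after the chain's recovery and a bounded number of further resets are sound.

\subsection{The Block Construction}
We replace each cell $i$ of an array $A$ by a \emph{block} of $V^8$ cells, and call the result $A^-$. A \emph{counter} in a block is a group of $r=10V^7$ stored bits with disjoint timers. Its \emph{value} is its number of ones. Its \emph{reading} is $1$ if the value is at least $r/2$, and $0$ otherwise.

A block has a clock counter $\Clk$ and $6m+3$ other counters, called \emph{latches}. These form a bit $\Dir$, two $m$-bit registers $\Cur$ and $\Nxt$, and a register $\In$ with $4m+2$ bits.

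The block's controller spans blocks $i-1,i,i+1$. In each round it gives every counter of block $i$ a \emph{target} bit. It requests a flip of the first stored bit that differs from the target, and turns the other requests off. The target of $\Clk$ is the reading of $\Dir$. A latch \emph{holds}, meaning that its target is its own reading, except in the following cases.
\begin{itemize}
\item $\Dir$ has target $1$ if $\Clk\le0.1r$, and $0$ if $\Clk\ge0.9r$.
\item If $\Clk\le0.3r$, then $\Cur$ targets the reading of $\Nxt$, and $\In$ targets the readings of $(\Clk,\Cur,\Nxt)$ in both neighboring blocks.
\item If $\Clk\ge0.7r$, then $\Nxt$ targets $f_i(x,\Cur,z)$. Here $x$ is the copy in $\In$ of the left neighbor's $\Nxt$ if the copy of its $\Clk$ reads $0$, and the copy of its $\Cur$ otherwise. The symbol $z$ is obtained likewise from the right neighbor.
\end{itemize}
The controller also writes the first bit of the reading of $\Cur$ into all flags of its block.

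One fixed machine does this in linear space and polynomial time, taking $m$, the layout, and the table of $f_i$ from the hard-wired symbols. A cell carries at most three controller tracks and one timer track. The required alphabet is thus independent of $\Sigma$ and $V$, and we fix $\Sigma$ large enough to contain it.

There is a fixed power $\tau$ of $V$ such that each clean interval of length $\tau$ contains a sound round. Put
\begin{equation}\label{EqScales}
\begin{gathered}
\sigma=V^2\tau,\quad \Delta_1=V\sigma,\quad \Theta=V^{11}\Delta_1,\\
\Delta_2=V\Theta,\quad V^c=V^{14}\Delta_2.
\end{gathered}
\end{equation}
Latches have timers of delay $\Delta_1$, and clocks have timers of delay $\Delta_2$.

A run of $A^-$ determines a run of $A$ as follows. Cell $i$ ticks when its clock value is at most $r/2$ for the first time since it was last at least $0.8r$. Its new state is the reading of $\Nxt$. A window of $A$, or \emph{long window}, consists of $V^c$ windows of $A^-$. The \emph{region} of box $(i,j)$ of $A$ consists of blocks $i-2,\ldots,i+2$ during long windows $j-1$ and $j$. The box is declared bad if its region contains more than $V$ bad boxes.

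\begin{lemma}\label{LemAmp}
\textit{The following hold for every sufficiently large power of two $V$.}
\begin{enumerate}
\item[(a)] \textit{A $V$-run of $A^-$ determines a $V^c$-run of $A$.}
\item[(b)] \textit{Suppose that the region of $(i,j)$ has no bad box, and that cell $i$ of $A$ has flag $\beta$ throughout long windows $j-1$ and $j$. Then all flags in block $i$ equal $\beta$ throughout long window $j$.}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppAmp}.
\end{IEEEproof}

\section{Theoretical Analysis}\label{SecTA}
We now answer the three problems of Section~\ref{SecPF}.

\begin{theorem}\label{ThmHard}
\textit{Fix a rational $\rho>0$ and $0<\eta<\T_0/2$. There are constants $w$ and $\gamma>0$ such that, on hybrid $w$-corridors:}
\begin{enumerate}
\item[(a)] \textit{It is PSPACE-complete to distinguish $\T(v)\le\eta$ from $\T(v)\ge\T_0-\eta$ for a given legacy station $v$.}
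\item[(b)] \textit{It is PSPACE-hard to approximate the network throughput within a factor $1+\gamma$.}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppHard}.
\end{IEEEproof}

\textbf{Remark:} Switching the dual-link stations to STR, with everything else unchanged, puts these same networks under Proposition~\ref{PropSTR}. The difficulty comes entirely from the NSTR rule.

\begin{theorem}\label{ThmPhase}
\textit{Fix $\rho>0$ and $0<\eta<\T_0/2$. There are constants $w$ and $\gamma>0$ such that:}
\begin{enumerate}
\item[(a)] \textit{For infinitely many $n$, some hybrid $w$-corridor with $n$ stations has a legacy station $v$ and two initial distributions with the following property. At every time $t\le\exp(n^\gamma)$, station $v$ transmits with probability at most $\eta$ under the first, and at least $\T_0-\eta$ under the second.}
\item[(b)] \textit{Some infinite hybrid $w$-corridor has two stationary laws, under which one station has throughput at most $\eta$ and at least $\T_0-\eta$, respectively.}
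\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppPhase}.
\end{IEEEproof}

\textbf{Remark:} The bandit formulation in \cite{lian} assumes that each time slot is long enough to reach stationarity. In an STR corridor, a slot of length $O(n^2)$ suffices. In a hybrid corridor, no polynomial length suffices in general.

\begin{corollary}\label{Cor}
\textit{Fix a rational $\rho>0$ and a factor $\alpha>1$. For a sufficiently large constant $w$:}
\begin{enumerate}
\item[(a)] \textit{Suppose that nonnegative integer state weights, computable in polynomial time from the network and the state, give the stationary law of every hybrid $w$-corridor within total variation $\T_0/4$ after normalization. Then PSPACE equals the polynomial hierarchy, which collapses.}
\item[(b)] \textit{Band selection in $w$-corridors of single-link and dual-link NSTR stations is PSPACE-hard to approximate within the factor $\alpha$.}
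\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), sums of such weights can be approximated within any constant relative error in $\mathrm{BPP}^{\mathrm{NP}}$ \cite{stockmeyer}. This decides the problem of Theorem~\ref{ThmHard}(a) with $\eta=\T_0/8$.

For (b), place $q$ single-link stations on band 3 at the position of $v$. On that band, $v$ obtains $\T_3=\rho/(1+(q+1)\rho)$. Choose $q$ so that $\T_3<\T_0/(2\alpha)$, and then $\eta<\T_3/\alpha$. An $\alpha$-approximate choice of band now reveals which case of Theorem~\ref{ThmHard}(a) holds.
\end{IEEEproof}

\textbf{Remark:} Polynomially long operation of the network can be simulated in randomized polynomial time. So part (b) also covers every learner with polynomial observation and computation time, unless $\mathrm{BPP}=\mathrm{PSPACE}$. A pretrained model of polynomial size and inference time does not help, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

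\section{Conclusions and Discussions}\label{SecCon}
This paper showed that the NSTR rule changes the nature of the ideal CSMA model. In corridors of bounded width and density, throughput evaluation goes from linear time to PSPACE-complete. Polynomial mixing gives way to memory that can last forever in the infinite limit.

The results have several limitations. First, they concern the worst case. The constant $w$ is far too large for simulation, and random or periodic deployments may behave much better. Second, the model has exponential timers and unit rates, with no collisions and no deliberate deferral to align links. Third, Corollary~\ref{Cor} fixes the link sets of all but one station. A coordinator that reassigns every station might avoid the hard allocations, and the approximability of that problem remains open. A general guarantee for evaluating hybrid allocations will need a restriction beyond bounded width and density.

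\appendices
\section{Proof of Lemma~\ref{LemIso}}\label{AppIso}
First, we let $\xi\to0$. At $\xi=0$, the closed classes of the frozen dynamics are indexed by the stable states of the isolators. Within a class the trees perform reversible updates, so their joint law is proportional to the product of the weights. Hence the trees and the stations $D$ are independent. The join tree is entirely at rest with probability $1-O(\theta)$, and each fan-out tree with probability $1-O(\theta')$. The constants here may depend on $\rho,\Sigma,k$.

Write the generator as $G_0+\xi G_1+o(\xi)$. Any limit of stationary laws is a mixture $\mu$ of the class laws. If $g$ is the absorption probability of a class under $G_0$, then $G_0g=0$, so $\mu G_1g=0$. Thus the mixture weights are stationary for a \emph{reduced chain}. Its flip rates are the rates of entering $u_1$ or $u_2$, multiplied by the probability that the excursion ends in the other stable state.

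Next, we compute these rates. For each isolator, exactly one input can be released: input 2 if its literal holds, and input 1 otherwise. The probability of release multiplies both flip rates, and we omit it. During an excursion, $Y$ moves from $y_0$ to $y_1$ at rate $\theta(1+O(\theta))$, and back at rate $1-O(\theta)$. The join tree interferes with probability $O(\theta)$. A ring of $X$ leads to $a$ if $Y=y_0$. It leads to $b$ if $Y=y_1$ and $D$ is not on band 1, and otherwise it changes nothing. All rates below have relative error $O(\theta)$, uniformly in $\theta'$ and in the states of the other isolators.

Denote the states of $D$ by $\emptyset,2,12$. Under $X=a$, the states $\emptyset$ and $12$ have probabilities proportional to $1$ and $2\rho$. Under $X=b$, the states $\emptyset$ and $2$ have probabilities proportional to $1$ and $\rho$.

\emph{Route 1.} Entry from state $0$ requires $D$ to be idle. Then $Y$ reaches $y_1$ with probability $\theta$, and $X$ rings before $Y$ with probability $1/2$. Entry from state $1$ is never blocked by $D$, and $Y$ rings first with probability $1/2$. The ratio of the upward to the downward rate is $\theta/(1+2\rho)$.

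\emph{Route 2.} Start from $(u_2,y_1)$ with $D$ in state $d$. Let $p_d$ be the probability that $X$ reaches $b$ before $Y$ rings. Then
\begin{equation}
p_\emptyset=\frac{1+2\rho p_{12}}{2+2\rho},\qquad p_{12}=\frac{p_\emptyset}{2},\qquad p_2=\frac{1+p_\emptyset}{3},
\end{equation}
so $p_\emptyset=1/(2+\rho)$. Neither $a$ nor $u_2$ blocks $D$, so an excursion from state $0$ leaves the law of $D$ unchanged until $Y$ reaches $y_1$. The upward and downward rates are therefore
\begin{align}
\theta\,\frac{p_\emptyset+2\rho p_{12}}{1+2\rho}&=\frac{\theta(1+\rho)}{(1+2\rho)(2+\rho)},\\
1-\frac{p_\emptyset+\rho p_2}{1+\rho}&=\frac{3(1+\rho)^2-\rho^2}{3(1+\rho)(2+\rho)}.
\end{align}
Their ratio is $\lambda\theta/(1+2\rho)$.

Finally, a monotone coupling places the reduced chain between two chains of independent bits, with these rates up to factors $1\pm O(\theta)$. The key can be released only if all isolators are in state $1$. Its conditional probability $\kappa>0$ of release then depends on neither $s'$ nor $\theta'$. If $s'$ satisfies $B'$ of the $B$ literals of $s$, we obtain
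\begin{equation}
\lim_{\xi\to0}\pi_e(s')=\kappa\Big(\frac{\theta}{1+2\rho}\Big)^{kB}\lambda^{kB'}(1+O(\theta)).
\end{equation}
Each isolator is in state $0$ with probability $1-O(\theta)$, and leaves it at rate $O(\xi)$. Taking $\theta$ small gives (a) and (c) strictly in the limit. Taking $\theta'$ small next gives (b). A small positive $\xi$ preserves all three. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{LemReal}}\label{AppReal}
We choose the parameters in the order $V$, $k$, $\delta$, the weights of Lemma~\ref{LemIso}, a time $K$, a rate $\varepsilon$, $\zeta$, and $M$. None depends on the array. Windows have length $\sqrt V/\varepsilon$.

\emph{1) Resetting sequences.} We use two finite sequences of glitch-free marks. A sequence \emph{occurs} if it appears with no other marks on the sites and stations involved in between. The probability of an occurrence within time $K$ tends to $1$ as $K\to\infty$.

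(R1) makes the loops of given cells proper, from any state. Consider the components that read these loops. Stop their stations $D$ and the probes. Ring each $X$ with $a,b$ first; one of the two is unblocked. Ring the fan-out sites from the outputs back to the taps, with rest first. No tap is now claimed from outside. Ring the sites of each loop twice around in counterclockwise order, with the clockwise value first and the other main value second. A site fails to turn clockwise only if its clockwise neighbor is counterclockwise. So either all sites are counterclockwise after one lap, or all are clockwise after two.

(R2) brings a component with proper loops to a fixed state, from any state. Treat $D$, $X$, and the fan-out trees as in (R1). Put the join tree at rest from the key backward, and ring each $Y$. Ring the fan-out sites from the taps forward with the excited value first, which releases one input of every isolator. Ring each $X$ with $u_1,u_2$ first, each $Y$ with $y_0$ first, and each $X$ with $a$ first. Return the fan-out trees to rest.

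The \emph{$s'$-copy} of a component at time $t$ is obtained by running its frozen dynamics for setting $s'$ on $[t-K,t]$. It starts from the fixed state and uses the actual marks, with null moved last. Its law tends to the stationary law as $K\to\infty$. Suppose that on this interval the loops are proper in setting $s'$, there is no glitch, and (R2) occurs. Then the actual component equals its $s'$-copy at $t$.

\emph{2) Attempts.} An \emph{attempt} is a ring of a door whose ordering puts open before some main value. Without attempts and glitches, proper loops do not change. Choose the weight of open so that attempts at door $e$ have rate $(1+o(1))\varepsilon/\pi_e$ as $\varepsilon\to0$.

An attempt is \emph{live} if the key is released in the $s$-copy. It is \emph{false} if the key is released in some $s'$-copy with $s'\ne s$. A live attempt is \emph{sure} if all of the following hold.
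\begin{itemize}
\item Open is first in its ordering.
\item No copy of any component claims a tap of its loop.
\item The next marks on the loop, the tree sites at its taps, and the probe occur within time $1$. They stop the probe and then ring the loop's sites, and finally the door, so as to perform the prescribed flip.
\end{itemize}
For small $\varepsilon$, the first and third conditions have probability bounded below in terms of $\rho$ and $\Sigma$, independently of the past. By Lemma~\ref{LemIso}(b), the second excludes at most half of the live attempts when $\delta$ is small and $K$ is large.

These labels depend only on marks within time $K$ of the attempt. As $\varepsilon\to0$, the labeled attempts therefore converge, in time units of $1/\varepsilon$, to marked Poisson processes that are independent across doors. At each door, live attempts have rate at most $2$. Sure attempts have rate at least $c_1>0$, and false attempts have rate $O(\lambda^{-k})$. These constants depend only on $\rho$ and $\Sigma$.

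\emph{3) Bad boxes.} Box $(i,j)$ is bad unless all of the following hold in the period formed by windows $j-1,j,j+1$.
\begin{enumerate}
\item[(G1)] Cells $i-4,\ldots,i+4$ have no glitch. Their attempts are more than $3K$ apart from each other and from the start of the period.
\item[(G2)] (R1) for cells $i-2,\ldots,i+2$ occurs within time $K$ after the start and after each of these attempts. (R2) for every component of cells $i-1,i,i+1$ occurs within time $K$ before each of them.
\item[(G3)] Cells $i-1,i,i+1$ have no false attempt and at most $V$ live ones.
\item[(G4)] In the first half of window $j$, some consecutive live attempts of these three cells are all sure, and run through all doors of cell $i$ a total of $2^m+m+1$ times.
\end{enumerate}

By (G1) and (G2), at each attempt the relevant loops have been proper for time $K$. The components of the three cells therefore equal their copies for the true setting. By (G3), a door opens only at a live attempt, and only if its setting is the true one. Its loop becomes proper again within time $K$, flipping at most once, and no nearby bit changes meanwhile. Hence all flips are prescribed, all ticks are correct, and there are at most $V$ ticks.

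A sure attempt at the door of the true setting flips the bit. Each pass in (G4) thus makes at least one flip, so window $j$ contains a tick.

\emph{4) Probability.} In the Poisson limit, each unit interval shows the pattern of (G4) with probability bounded below independently of $k$. So (G3) or (G4) fails with probability at most
\begin{equation}
e^{-c_2\sqrt V}+O(\sqrt V\lambda^{-k})+o(1),
\end{equation}
where $c_2>0$ does not depend on $k$. The expected number of attempts in (G1) stays bounded as $\varepsilon\to0$, uniformly in $K$. Thus (G1) and (G2) fail with arbitrarily small probability after the choices of $K,\varepsilon,\zeta,M$. A box is then bad with probability at most $2e^{-c_2\sqrt V}$.

Badness depends only on marks at most five cells and two windows away. Any set $S$ contains at least $|S|/55$ boxes whose indices agree modulo $11$ and modulo $5$, respectively, and these are independent. This proves \eqref{EqNoise} for large $V$, and hence (a).

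\emph{5) Throughputs.} Let $\mathcal{E}$ be the event that one of the following fails near cell $i$.
\begin{itemize}
\item There is no glitch or attempt in $[t-2K,t]$.
\item (R1) occurs in $[t-2K,t-K]$.
\item (R2), and a stop mark of $v_i$, occur in $[t-K,t]$.
\end{itemize}
Its probability can be made arbitrarily small. Let $\mathcal{A}$ be the event that an isolated station, idle at $t-K$ and driven by the marks of $v_i$, transmits at $t$.

Under the hypotheses of (b), the first bit of $y$ equals $\beta$ at a tick in the previous window, and prescribed flips keep it so. Outside $\mathcal{E}$, its loop is proper on $[t-K,t]$. The probe is then blocked if $\beta=0$, and undisturbed if $\beta=1$. This proves (b).

Each site with clusters transmits for a fraction of time that tends to $1$ as $M\to\infty$. Outside $\mathcal{E}$, each component equals one of its copies. Apply Lemma~\ref{LemIso}(c) with a union bound over the copies. Up to an arbitrarily small error, each $D$ then behaves as an isolated NSTR station, whose throughput is $4\rho/(1+2\rho)$. The numbers of sites and of stations $D$ were fixed before $\delta$, so (c) follows. \hfill$\blacksquare$

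\section{Proof of Lemma~\ref{LemAmp}}\label{AppAmp}
Suppose that the region of $(i,j)$ contains at most $V$ bad boxes. We analyze blocks $i-1,i,i+1$ from arbitrary initial states. Their controllers lie within the region.

A stored bit is \emph{damaged} if its timer meets a bad box of the region, so at most $V$ bits are damaged. The \emph{level} of a counter is its number of undamaged ones, and a \emph{step} is a flip of an undamaged bit. For a counter of delay $\Delta$, we discard the first $2\Delta$ windows. Each argument below also applies within a clean subinterval, where no bit need be regarded as damaged.

\emph{1) Steps.} Every interval of length $\sigma/2$ contains a clean interval of length $\tau$, and hence a sound round. By (T1), a step at time $t$ was requested by \emph{every} sound round in $[t-\Delta,t-V]$. A round requests only one bit per counter, so the steps of a counter are at least $\Delta/2$ apart. Consequently, the value seen by a sound round lies between the level minus $1$ and the level plus $V+1$.

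\emph{2) Latches.} A latch is \emph{settled at $\beta$} if all its undamaged bits have equaled $\beta$ for the last $\sigma$ windows. We need two facts.

(L1) A settled latch remains so as long as sound rounds, from the start of those $\sigma$ windows, make it hold or give it target $\beta$. Indeed, a first step away from $\beta$ would have been requested by a sound round that read the latch as $\beta$.

(L2) Suppose that for $\Theta$ windows all sound rounds give a latch the same target $\beta$, or all make it hold. Then it is settled at the end, at $\beta$ in the first case. To see this, take a clean subinterval of length $\Theta/(2V)$. There, each flip is requested by a round that sees the latch exactly. The flip goes toward $\beta$, or toward the current reading, which it preserves. By (T2), flips occur at most $2V^2\Delta_1$ apart until all bits agree with the target. Since $3rV^2\Delta_1<\Theta/(2V)$, the latch settles, and (L1) applies.

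\emph{3) The clock.} Consider a downward step at time $t$ that leaves the level above $0.1r+1$. Every sound round in $[t-\Delta_2/2,t-V]$ requested it, and hence read $\Dir$ as $0$. None of them saw $\Clk\le0.1r$, so all gave $\Dir$ the target $0$. By (L2) and (L1), $\Dir$ is settled at $0$ until the next step, which is therefore downward too. Likewise, an upward step that leaves the level below $0.9r-V-2$ is followed by an upward step.

The clock also makes progress. Suppose that its value is constant in a clean interval. Then $\Dir$ settles, at $1$ if the value is $0$ and at $0$ if it is $r$, so some request persists. By (T2), the value changes at least once in every $2V^2\Delta_2$ windows. By the previous paragraph, any $2V+2$ successive changes include $V+1$ consecutive ones in one direction. They flip distinct bits, one of which is undamaged. Every interval of length $V^5\Delta_2$ contains a clean interval long enough for this.

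Thus the level sweeps up and down, turning only below $0.11r$ and above $0.89r$. Its steps are between $\Delta_2/2$ and $V^5\Delta_2$ apart. There is exactly one tick per cycle, on the way down, at a level in $[r/2-V,r/2]$. A cycle lasts at most $20V^{12}\Delta_2$ windows. So long window $j-1$ contains many cycles, and long window $j$ contains between $1$ and $V^c$ ticks.

\emph{4) Registers.} After the first full cycle, (L1) and (L2) give the following, in order.
\begin{itemize}
\item $\Cur$ and $\In$ are settled while the level exceeds $0.32r$.
\item $\Nxt$ is settled at the result of the rule from level $0.72r$ on the way up until level $0.68r$ on the next way up.
\item $\Cur$ is settled at that result from level $0.28r$ on the way down until level $0.32r$ on the next way down.
\end{itemize}
In particular, the rule is applied to the block's own current state. It remains to check the two neighbor symbols.

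Let $J$ be the interval in which the level of block $i$ rises from $0.3r-3V$ to $0.3r+3V$. At its beginning $\In$ copies, and at its end $\In$ holds. So a neighbor's counter is copied as $\beta$ if all sound rounds in $J$ read it as $\beta$. The length of $J$ is at most $7V^6\Delta_2$, during which the neighbor's clock level changes by less than $0.01r$. The ticks of block $i$ before and after $J$ are more than $V^7\Delta_2$ away from $J$.

Suppose that the copy of the neighbor's clock settles at $0$. Then some sound round in $J$ read it as $0$, so its level was at most $r/2+1$ at some $t\in J$. The neighbor's $\Nxt$ is therefore settled throughout $J$, and is copied correctly. Its content is the neighbor's state at $t$, unless that clock is descending and has not yet ticked. In that case it becomes the state within $V+2$ steps, which take at most $2V^6\Delta_2$ windows.

Suppose instead that the copy settles at $1$. Then the level was at least $r/2-V-1$ at some $t\in J$, so the neighbor's $\Cur$ is copied correctly. Its content is the state at $t$, unless that clock is descending and has already ticked. In that case it was the state at most $V+2$ steps earlier.

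In both cases, the symbol used is a state of the neighbor between two consecutive ticks of block $i$. Hence all ticks in long window $j$ are correct.

\emph{5) Probability and flags.} A region contains at most $10V^{c+8}$ boxes. Any set $S$ of boxes of $A$ contains at least $|S|/10$ with disjoint regions. By \eqref{EqNoise} and a union bound, all of $S$ is bad with probability at most
\begin{equation}
\big(10V^{c+8}e^{-V^{1/c}}\big)^{V|S|/10}\le e^{-V|S|}
\end{equation}
for large $V$. This is \eqref{EqNoise} for $V^c$, which proves (a).

Under the hypotheses of (b), part 4 shows that the first bit of $\Cur$ is settled at $\beta$ after a few cycles, and stays so. All later rounds are sound and write $\beta$ into the flags. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThmHard}}\label{AppHard}
The stationary law solves a linear system of size $2^{O(n)}$ whose entries are computable in polynomial time. Integer determinants are computable in space polylogarithmic in the matrix size \cite{berkowitz,borodin}. So $\T(v)$ can be compared with $\T_0/2$ in polynomial space.

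For hardness, take a quantified Boolean formula of length $q$, padded so that $q$ is large. Let $\beta$ be its truth value. Let $A$ be a controller on $O(q)$ cells, whose machine evaluates the hard-wired formula in linear space and writes the answer into all flags. We include its fixed alphabet in $\Sigma$. From any state, its flags equal $\beta$ after $2^{O(q)}$ clean windows, and remain so while the interval stays clean.

Fix a small $\eta'>0$ and a large power of two $V_0$, and put $V_{h+1}=V_h^c$. Let $H\ge1$ be least with $V_{H-1}\ge q^2$. Set $A_H=A$, and let $A_h=A_{h+1}^-$, constructed with parameter $V_h$. Then $A_0$ has
\begin{equation}
N=O(q)\prod_{h<H}V_h^8\le O(q)\,V_H^8=q^{O(1)}
\end{equation}
cells and can be built in polynomial time. Realize it by Lemma~\ref{LemReal} with $V_0$ and $\eta'$. The resulting $w$ does not depend on $q$. By Lemma~\ref{LemAmp}(a), the stationary network determines a $V_h$-run of each $A_h$.

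Fix a probe and a time $t$. Let $(i_h,j_h)$ be the box of $A_h$ that covers them. Consider two requirements.
\begin{enumerate}
\item[(E1)] $A_H$ has no bad box in the $2^{O(q)}$ windows up to $j_H$, so that its flags equal $\beta$ in windows $j_H-2,j_H-1,j_H$.
\item[(E2)] For each $1\le h\le H$, the regions of $(i_h,j_h-1)$ and $(i_h,j_h)$ contain no bad box of $A_{h-1}$.
\end{enumerate}
They fail with total probability at most
\begin{equation}\label{EqFail}
2^{O(q)}e^{-q^2}+\sum_{h\ge0}15V_h^{c+8}e^{-V_h^{1/c}}\le\eta'
\end{equation}
when $V_0$ and $q$ are large.

Suppose that both hold. If cell $i_h$ has flag $\beta$ in windows $j_h-2,j_h-1,j_h$, then by Lemma~\ref{LemAmp}(b) its whole block has flag $\beta$ in the last two of them. These contain windows $j_{h-1}-2,j_{h-1}-1,j_{h-1}$ of the level below. By induction, cell $i_0$ has flag $\beta$ in its last three windows.

Lemma~\ref{LemReal}(b) now gives $|\T(v_i)-\beta\T_0|\le3\eta'$ for every probe. Taking $\eta'\le\eta/3$ proves (a). By Lemma~\ref{LemReal}(c), the network throughput is within $4\eta'N$ of $R+\beta\T_0N$, where $R=O(N)$ is explicit. Taking also $\eta'\le\T_0/16$ separates the two cases by a constant factor, which proves (b). \hfill$\blacksquare$

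\section{Proof of Theorem~\ref{ThmPhase}}\label{AppPhase}
Repeat the construction of Appendix~\ref{AppHard}, taking for $A$ a timer of order $q$ whose request is always on. Use its stored bit as the flag of its last cell, and let $v$ be a probe below that cell. The network has $n=q^{O(1)}$ stations. Windows in this proof are those of $A_H$.

In a clean interval, after recovery, the flag flips at intervals between $\Lambda=2^q/(2V_H)$ and $4^q$ windows. With probability at least $1-2^{O(q)}e^{-q^2}$, the array $A_H$ has no bad box in windows $0,\ldots,4^{q+2}$. Fix $\beta$. Let $G_j$ be the event that the flag is $1-\beta$ at the start of window $j$ and $\beta$ at its end. Some $j\in[4^q,4^{q+1}]$ then has $\mathbb{P}(G_j)\ge4^{-q-2}$.

Condition on $G_j$. The probability of a bad box of $A_H$ in the above range still tends to zero. In its absence, the flag stays $\beta$ for the next $\Lambda-1$ windows. Now let $t$ be a time in that interval later than window $j+5$. Requirement (E2) and the events of Lemma~\ref{LemReal}(b) depend only on marks after window $j$, so they are independent of $G_j$. The argument of Appendix~\ref{AppHard} shows that $v$ transmits at $t$ with conditional probability within $3\eta'$ of $\beta\T_0$.

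Take as initial distribution the conditional law of the network at the end of window $j+5$. By the Markov property, the estimate holds for the next $\Lambda-7$ windows. This is at least $\exp(n^\gamma)$ time units for a constant $\gamma>0$. The two choices of $\beta$ prove (a).

For (b), translate these networks so that $v$ has abscissa $0$. Average each of the two laws over $0\le t\le\exp(n^\gamma)$. A bounded part of a $w$-corridor has finitely many layouts and states. Along a subsequence, the networks and both averaged laws therefore converge locally.

Let $G$ be the generator, and let $g$ be a function of finitely many stations. Under either averaged law, the mean of $Gg$ is at most $2\|g\|_\infty\exp(-n^\gamma)$ in absolute value. It is therefore zero under both limits. The limiting system has bounded rates and finite range, so this implies stationarity \cite[Ch.~I]{liggett}. The two limits give $v$ the stated throughputs. The limiting corridor is infinite, because a finite network has only one stationary law. \hfill$\blacksquare$

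\end{document}
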